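\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Nash}{Nash}
\DeclareMathOperator{\spn}{span}

\title{Nash Welfare, Strategy-Proof Facility Location and Pathwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the placement of facilities at the vertices of a finite network, where each agent's utility is an arbitrary private function of her distance to the nearest facility, non-negative and non-increasing. A lottery is judged by its ex-ante Nash welfare, the geometric mean of the agents' expected utilities. We prove that a class of connected graphs admits a constant-factor approximation that is strategy-proof in expectation, for all edge lengths, if and only if it has bounded pathwidth. For pathwidth $w$ we give a universally strategy-proof mechanism that asks only for locations and has approximation ratio $2^{O(w^2)}$, for any number of agents and facilities. The matching impossibility holds for a single facility, even if locations are public, agents report their whole utility functions, and payments are allowed. Over trees of pathwidth at most $w$, the optimal worst-case ratio for one facility is $\Theta(w)$.
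\end{abstract}

\section{Introduction}

A planner who must site a clinic, a school or a server would like to put it close to the people who use it, and usually has to ask them where they are. Lam, Aziz and Walsh \cite{LAW} proposed judging the result by its Nash welfare. For agents on $[0,1]$ with utility $1-\text{distance}$, they showed that the Nash optimum is both fair and efficient, that it can be manipulated, and that a strategy-proof mechanism approximates it. They left randomization, multiple facilities and richer spaces for future work.

Two features of that model make the Nash welfare easy to approximate. The planner knows how distance converts into utility, and the middle of the interval gives everyone utility at least $\frac12$. Neither is typical. One resident will cross town to reach a library, while another will use it only if she can walk there. On a large road network, no site suits everyone. The Nash welfare is sensitive to these differences, and only the agents know them.

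We therefore let each agent have her own non-increasing utility function of distance, and we ask: \emph{on which networks can a strategy-proof mechanism guarantee a constant fraction of the optimal Nash welfare?} Since every single placement may leave someone with zero utility, we allow lotteries and use expected utilities. A lottery can also be read as a schedule for a mobile facility.

The answer is given by the pathwidth, a standard measure of how far a graph is from being a path. Lines, cycles, stars and street grids with a bounded number of rows have bounded pathwidth, however large they are. The class of all trees does not.

\paragraph{Contributions}
Our main result (Theorem~\ref{thm:main}) is that a class of connected graphs admits a strategy-proof constant-factor approximation of the ex-ante Nash welfare, for all edge lengths, exactly when its pathwidth is bounded.

For the positive direction we introduce the \textsc{Lanes} mechanism. It is universally strategy-proof and uses only the reported locations. Its ratio is bounded by a function of the pathwidth alone, and the same lottery achieves this ratio for all utility functions at once. The lottery also lies in an approximate core.

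For the negative direction we show that nested groups of agents can free-ride on one another. The resulting lower bound, proved for one facility, applies to every mechanism that is strategy-proof in expectation. It survives public locations, full utility reports and payments. Table~\ref{tab} lists the bounds.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Graphs & Upper bound & Lower bound\\
\midrule
Paths & $2e$ & --\\
Trees of pathwidth at most $w$ & $2e(2w+1)$ & $w/(40e)$\,$^*$\\
Any graph of pathwidth $w$ & $2^{O(w^2)}$ & $\Omega(\log w/\log\log w)$\\
Treewidth at most $t$ & $O(t^2\log^2|V|)$ & $\Omega(\log|V|/\log\log|V|)$\,$^*$\\
\bottomrule
\end{tabular}
\caption{Strategy-proof approximation ratios for ex-ante Nash welfare, with one facility and worst-case edge lengths. $^*$ marks a bound that holds for some graph in the class. Multiplied by $\frac{e}{e-1}$, the upper bounds hold for any number of facilities.}
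\label{tab}
\end{table}

\section{Related Work}

Moulin \cite{Mou} characterized strategy-proof rules on the line, and Procaccia and Tennenholtz \cite{PT} began the study of their approximation ratios. On networks, characterizations are given in \cite{SV,PRS} and cost objectives are treated in \cite{AFPT}. Fotakis and Tzamos \cite{FT} allow a concave cost function of distance. Proportional fairness on the line is studied in \cite{ALLW,ALSW}, and an ex-ante egalitarian objective in \cite{BT}.

For utility $1-\text{distance}$ on $[0,1]$, Lam, Aziz and Walsh \cite{LAW} obtain ratio $2^{n-2}$ for the \emph{product} of the utilities, and show that no deterministic strategy-proof mechanism has a constant ratio for the product. We use the geometric mean, so our ratios correspond to $n$-th roots of theirs. On this scale Walsh \cite{Wal} gives an upper bound of $2$, and a lower bound of about $1.06$ for deterministic, anonymous and Pareto efficient mechanisms. We do not improve these constants for that particular utility function.

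The closest work with unknown utilities is by Ebadian, Kahng, Peters and Shah \cite{EKPS}. Given arbitrary rankings of a set $V$ of alternatives, they show that the best approximation of the Nash welfare and of the core is $\Theta(\log|V|)$ when incentives are ignored. They also show that the strategy-proof harmonic rule achieves $O(\sqrt{|V|\log|V|})$. This is the best earlier strategy-proof guarantee we know for our setting, and we remove the dependence on $|V|$ on every graph class where that is possible. Their lower bound comes from the information that rankings lose, and does not apply to mechanisms that elicit utilities. For private divisible goods, Cole, Gkatzelis and Goel \cite{CGG} approximate the Nash welfare truthfully within a constant factor. For public goods, approximately truthful mechanisms appear in \cite{FGM,ALV}.

Our proofs use several existing ideas. The mechanisms are mixtures of unilateral rules in the sense of Gibbard \cite{Gib}. Deleting end-to-end shortest paths to reduce the pathwidth is taken from Abraham, Filtser, Gupta and Neiman \cite{AFGN}; Lemma~\ref{lem:lanes} refines their decomposition. Lemma~\ref{lem:welfare} follows the classical derivation of the Hardy--Littlewood maximal inequality from a covering lemma \cite{Ste}. The lower bound iterates the principle that few members of a large population can be pivotal for a public good \cite{MP,AS}.

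\section{Preliminaries}

A \emph{network} is a finite connected graph $G=(V,E)$ with $|V|\ge2$ and positive edge lengths. Its shortest-path metric is $d$. A \emph{ball} centred at $x$ is a set $\{v\in V:d(x,v)\le r\}$ with $r\geq0$. Balls induce connected subgraphs.

Each agent $i\in N=\{1,\dots,n\}$ has a location $x_i\in V$ and a non-increasing function $g_i:[0,\infty)\to[0,\infty)$ with $g_i(0)>0$. If $k$ facilities are placed at $y_1,\dots,y_k\in V$, not necessarily distinct, her utility is $g_i(\min_t d(x_i,y_t))$. For a lottery $P$ over placements, $u_i(P)$ is her expected utility, and
\[\Nash(P):=\Big(\prod_{i\in N}u_i(P)\Big)^{1/n}.\]

A \emph{mechanism} knows the network and maps the reported pairs $(x_i,g_i)$ to a lottery. It is \emph{location-only} if it ignores the $g_i$. It is \emph{strategy-proof} if no agent can raise her expected utility by misreporting, whatever the others report. It is \emph{universally} strategy-proof if this holds for every outcome of its random choices. Its \emph{approximation ratio} is the supremum of $\Nash(Q)/\Nash(P)$ over all profiles and all lotteries $Q$, where $P$ is its output. In particular, $Q$ may be the best deterministic placement. When payments are allowed, an agent maximizes expected utility minus expected payment, and payments do not enter the Nash welfare.

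We use the interval form of the definition of pathwidth.

\begin{definition}
The \emph{pathwidth} of $G$ is the least $w$ for which the vertices can be given closed real intervals $I_v=[l(v),r(v)]$ such that adjacent vertices have intersecting intervals, and every point lies in at most $w+1$ intervals. The \emph{span} of a connected set $B\subseteq V$ is the interval $\spn(B):=\bigcup_{v\in B}I_v$.
\end{definition}

These intervals are unrelated to the edge lengths. We will twice use the following \emph{alternation} argument. Suppose that no member of a finite family of intervals is contained in the union of the others, and sort the family by left endpoints. Then the odd-numbered members are pairwise disjoint, and so are the even-numbered ones. Indeed, if two non-consecutive members met, they would cover every member between them.

For the upper bounds we assume that distinct paths have distinct lengths. This loses no generality. After a sufficiently small generic perturbation of the edge lengths, every original ball is still a ball with the same centre, and a nearest vertex of a set is also nearest under the original lengths.

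\section{The Lanes Mechanism: Structural Properties and Computation}

The obvious candidate is random dictatorship, which builds at the location of a random agent. It already fails at pathwidth one.

\begin{example}
Put one agent at each of the $n$ leaves of a star with unit edges. Each agent has utility $1$ up to distance $1$ and utility $0$ beyond. Random dictatorship has Nash welfare $1/n$, while the centre has Nash welfare $1$.
\end{example}

To reach shared sites such as the centre, we restrict the dictator's choice. Fix non-empty sets $R_1,\dots,R_m\subseteq V$, called \emph{classes}, which depend only on the network. Let $\pi_c(x)$ be the vertex of $R_c$ nearest to $x$.

\begin{definition}
The \emph{projection mechanism} with classes $R_1,\dots,R_m$ places each facility independently. It draws an agent $j$ and an index $c$ uniformly and independently, and builds at $\pi_c(x_j)$.
\end{definition}

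\begin{proposition}\label{prop:sp}
Every projection mechanism is location-only and universally strategy-proof.
\end{proposition}
\begin{proof}
Fix the draws. An agent affects only the facilities for which she was drawn. Each must lie in a fixed class, and a truthful report puts it at the vertex of that class nearest to her.
\end{proof}

We will choose the classes so that every ball can be crossed from left to right along a few unbroken runs, each inside one class. Fix intervals $I_v$ witnessing pathwidth $w$, and put $W=w+1$ and $\tau=2^{W+1}$.

\begin{definition}
A closed interval $K$ is a \emph{$c$-stretch} of a set $B\subseteq V$ if $B$ meets $R_c$ and contains every $v\in R_c$ with $I_v\subseteq K$. A \emph{stretch} is a $c$-stretch for some $c$.
\end{definition}

A stretch of $B$ is also a stretch of every superset of $B$.

\begin{lemma}\label{lem:lanes}
There is a partition of $V$ into $m\le 2W$ classes such that the span of every ball is covered by at most $\tau$ stretches of that ball.
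\end{lemma}
\begin{proof}
We work in rounds $t=1,\dots,W$, starting from $G_1=G$. In round $t$, choose a minimal family of components of $G_t$ whose spans cover the intervals of all vertices of $G_t$. By alternation, it splits into two subfamilies, each with pairwise disjoint spans.

For each chosen component $H$, pick vertices of $H$ whose intervals contain the left and the right end of $\spn(H)$. Let $P_H$ be the shortest path within $H$ from the former to the latter. Keep the first vertex of $P_H$, and each later vertex whose right endpoint exceeds those of all its predecessors. Consecutive vertices have intersecting intervals, so by induction along $P_H$ the kept intervals cover $\spn(H)$. Pass to a minimal subcover, in which no interval contains another. We obtain a subsequence $v_1,\dots,v_s$ of $P_H$ whose intervals cover $\spn(H)$ and satisfy
\[l(v_1)<\dots<l(v_s),\qquad r(v_1)<\dots<r(v_s).\]
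Call it the \emph{lane} of $H$. For each of the two subfamilies, the union of its lanes is a class, unless it is empty. Delete these lanes from $G_t$ to obtain $G_{t+1}$. Every point covered by an interval of $G_t$ loses at least one interval, so $G_{W+1}$ is empty and the classes partition $V$.

We claim that every shortest path $A$ of $G$ that lies in $G_t$ has a family of at most $2^{W-t+1}-1$ stretches whose union is an interval containing the intervals of both ends of $A$. The proof is by downward induction, the case $t=W+1$ being vacuous. If $A$ avoids the lanes of round $t$, it lies in $G_{t+1}$ and we are done.

Otherwise $A$ lies in a chosen component $H$. Let $v_a$ and $v_b$ be its first and last vertices in the lane of $H$, with $a\le b$ after reversing $A$ if necessary. Between $v_a$ and $v_b$, both $A$ and $P_H$ are shortest paths in $H$, so they coincide. Hence $A$ contains $v_a,\dots,v_b$. Let $K=[l(v_a),r(v_b)]$. The other lanes of the same class have intervals disjoint from $\spn(H)$. The vertices of this class with intervals inside $K$ are therefore exactly $v_a,\dots,v_b$, and $K$ is a stretch of $A$.

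The parts of $A$ before $v_a$ and after $v_b$, if non-empty, are shortest paths lying in $G_{t+1}$. Apply the induction hypothesis to each. Each resulting union contains the interval of a neighbour of $v_a$ or $v_b$, so it meets $K$. We have used at most $1+2(2^{W-t}-1)$ stretches, which proves the claim.

Finally, let $B$ be a ball. Take shortest paths from its centre to two of its vertices whose intervals contain the two ends of $\spn(B)$. Both paths lie in $B$. The claim with $t=1$ gives at most $\tau$ stretches that together cover $\spn(B)$.
\end{proof}

We write \textsc{Lanes} for the projection mechanism with these classes. Given the intervals $I_v$, the construction takes polynomial time, with the perturbation implemented by lexicographic tie-breaking.

\section{Approximation of the Nash Welfare}

In this section we fix the locations, and let $p$ be the distribution of one facility under a projection mechanism. We first reduce the welfare guarantee to a statement about balls, in which utilities do not appear.

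\begin{definition}
The distribution $p$ is \emph{$C$-covering} if, for every $S\subseteq N$ and every choice of balls $B_i$ centred at $x_i$ for $i\in S$, there is $S'\subseteq S$ whose balls are pairwise disjoint and satisfy
\[\sum_{i\in S'}p(B_i)\ge\frac{|S|}{Cn}.\]
\end{definition}

Let $\gamma=1$ if $k=1$, and $\gamma=\frac{e}{e-1}$ otherwise.

\begin{lemma}\label{lem:welfare}
Let $p$ be $C$-covering and let $P$ consist of $k$ independent draws from $p$. For all utility functions, all lotteries $Q$ and all non-empty $S\subseteq N$,
\begin{equation}\label{eq:core}
\min_{i\in S}\frac{u_i(Q)}{u_i(P)}\le\frac{\gamma Cn}{|S|}.
\end{equation}
Consequently $\Nash(Q)\le e\gamma C\cdot\Nash(P)$.
\end{lemma}
\begin{proof}
The covering property for a single agent gives $p(\{x_i\})>0$, so $u_i(P)>0$. Let $q$ be the distribution of a uniformly chosen facility of $Q$. Let $M_i$ be the maximum of $q(B)/p(B)$ over balls centred at $x_i$, attained at $B_i$. Since $V$ is a ball, $M_i\ge1$. Applying the covering property to the balls $B_i$, $i\in S$, gives
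\[1\ge\sum_{i\in S'}q(B_i)=\sum_{i\in S'}M_i\,p(B_i)\ge\frac{|S|}{Cn}\min_{i\in S}M_i.\]
For every ball $B$ centred at $x_i$,
\[\Pr_Q[B\text{ contains a facility}]\le\min\{1,kq(B)\}\le M_i\min\{1,kp(B)\}\le\gamma M_i\big(1-(1-p(B))^k\big).\]
Since $g_i$ is non-negative and non-increasing, agent $i$'s utility is a non-negative combination of the indicators of these events. Hence $u_i(Q)\le\gamma M_iu_i(P)$, which proves \eqref{eq:core}.

By \eqref{eq:core}, the $j$-th largest of the ratios $u_i(Q)/u_i(P)$ is at most $\gamma Cn/j$. Their geometric mean is thus at most $\gamma Cn/(n!)^{1/n}\le e\gamma C$.
\end{proof}

\subsection{Bounded Pathwidth}

We now show that \textsc{Lanes} has the covering property. Fix a point $\xi_j\in I_{x_j}$ for each agent $j$. The \emph{load} $\lambda(B)$ of a set $B$ is the number of pairs $(j,c)$ with $\pi_c(x_j)\in B$, so that $p(B)=\lambda(B)/(mn)$. Throughout, $B_j$ and $B_j'$ denote balls centred at $x_j$.

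One would like the agents with $\xi_j$ in a $c$-stretch of $B$ to project into $B$. This can fail, because their nearest vertex of $R_c$ may lie far to the left or right. The next lemma shows that such an agent can leave the stretch \emph{without using class $c$}, which allows an induction on the number of classes.

\begin{lemma}\label{lem:escape}
Let $K$ be a $c$-stretch of a set $B$ with $\lambda(B)\le a$. Let $A$ be a set of agents $j$ with $\xi_j\in K$, each having a ball $B_j$ that meets $R_c$ and has load at most $a$. Then all but at most $(2W+1)a$ agents $j\in A$ have a ball $B_j'\subseteq B_j$ that avoids $R_c$ and whose span contains an endpoint of $K$.
\end{lemma}
\begin{proof}
Let $j\in A$ and $v=\pi_c(x_j)$. Since $B_j$ meets $R_c$, we have $v\in B_j$.

\noindent\textbf{Case 1} ($I_v\subseteq K$): Then $v\in B$. This happens for at most $\lambda(B)\le a$ agents.

\noindent\textbf{Case 2} ($I_v$ contains an endpoint of $K$): There are at most $2W$ such vertices. Each one that occurs lies in a ball of load at most $a$, so at most $a$ agents project to it. This accounts for at most $2Wa$ agents.

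\noindent\textbf{Case 3} ($I_v\cap K=\emptyset$): Then $v\ne x_j$. Let $B_j'$ be the ball of vertices strictly closer to $x_j$ than $v$ is. It lies in $B_j$, avoids $R_c$ and contains a neighbour of $v$. Its span thus contains both $\xi_j\in K$ and a point of $I_v$, and hence an endpoint of $K$.
\end{proof}

Define $F_0=0$ and $F_t=2\tau(2W+1+3F_{t-1})$. By induction, $F_t\le(2W+1)(8\tau)^t$.

\begin{lemma}\label{lem:cross}
Let $U$ be a union of $t$ classes and let $\xi$ be a real number. Suppose that every agent $j$ of a set $A$ has a ball $B_j\subseteq U$ with $\lambda(B_j)\le a$ and $\xi\in\spn(B_j)$. Then $|A|\le F_ta$.
\end{lemma}
\begin{proof}
If $t=0$, then $A$ is empty. Let $t\ge1$ and $A\ne\emptyset$, and take agents of $A$ with the smallest and the largest $\xi_j$. Their two spans share the point $\xi$, so together they contain every $\xi_j$ with $j\in A$. By Lemma~\ref{lem:lanes}, these points are covered by at most $2\tau$ stretches of the two balls.

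Let $K$ be one of these, say a $c$-stretch. Then $R_c$ is one of the $t$ classes of $U$. We count the agents of $A$ with $\xi_j\in K$. By induction, at most $F_{t-1}a$ of them have a ball avoiding $R_c$. Apply Lemma~\ref{lem:escape} to the rest. Apart from at most $(2W+1)a$ exceptions, each has a ball $B_j'\subseteq U\setminus R_c$ of load at most $a$ whose span contains an endpoint of $K$. By induction, each endpoint accounts for at most $F_{t-1}a$ agents. So $K$ accounts for at most $(2W+1+3F_{t-1})a$ agents, and summing over the stretches gives the result.
\end{proof}

\begin{theorem}\label{thm:upper}
On every network of pathwidth $w$, for all $n$ and $k$, \textsc{Lanes} has approximation ratio $2^{O(w^2)}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:welfare}, it suffices to show that $p$ is $C$-covering for $C=3m2^mF_m=2^{O(w^2)}$.

Take $S\subseteq N$ and balls $B_i$, $i\in S$. Some $S_0\subseteq S$ with $|S_0|\ge|S|/2^m$ consists of agents whose balls meet exactly the same classes. Repeat the following step until $S_0$ is exhausted. Select a remaining agent $i$ with the largest load $a=\lambda(B_i)$, and remove every remaining agent $j$, including $i$, for which $\spn(B_j)$ meets $\spn(B_i)$. The selected balls have disjoint spans, so they are disjoint.

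We count the agents removed in one step. All their balls have load at most $a$. If $\xi_j\notin\spn(B_i)$, then $\spn(B_j)$ contains an endpoint of $\spn(B_i)$. By Lemma~\ref{lem:cross}, there are at most $2F_ma$ such agents. Otherwise $\xi_j$ lies in one of at most $\tau$ stretches of $B_i$. If this is a $c$-stretch, then $B_i$ meets $R_c$, and so does $B_j$ by the choice of $S_0$. By Lemmas~\ref{lem:escape} and~\ref{lem:cross}, there are at most $\tau(2W+1+2F_{m-1})a\le F_ma$ such agents.

Thus a step removes at most $3F_m\lambda(B_i)$ agents, and the set $S'$ of selected agents satisfies
\[\sum_{i\in S'}p(B_i)=\frac1{mn}\sum_{i\in S'}\lambda(B_i)\ge\frac{|S_0|}{3F_m\,mn}\ge\frac{|S|}{Cn}.\qedhere\]
\end{proof}

\subsection{Lines and Trees}

On trees, a different choice of classes gives a linear bound.

\begin{theorem}\label{thm:tree}
On every tree of pathwidth $w$, for all $n$ and $k$, some projection mechanism has approximation ratio at most $2e\gamma(2w+1)$. On a path, $k$ independent random dictators have ratio at most $2e\gamma$.
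\end{theorem}
\begin{proof}
Root the tree and define the Strahler order of its vertices as follows. A vertex without children has order $1$. If the largest order among the children of $v$ is $t$, then $v$ has order $t+1$ when at least two children have order $t$, and order $t$ otherwise. The vertices of a given order induce disjoint descending paths, which we call \emph{streams}.

Let $h$ be the order of the root. By induction, the tree contains a subdivision of the complete binary tree with $h$ levels. That tree has pathwidth $\lfloor h/2\rfloor$ \cite{Sch}, and taking minors does not increase pathwidth, so $h\le2w+1$. For $t=1,\dots,h$, let $R_t$ be the set of vertices of order at least $t$. This is a subtree containing the root. Hence $\pi_t(x)$ is the first vertex of $R_t$ on the path from $x$ to the root. We show that $p$ is $2h$-covering.

Take balls $B_i$, $i\in S$. Let $v_i$ be the highest vertex of $B_i$, and $t_i$ its order. Then $\sigma_i=B_i\cap R_{t_i}$ is a subpath of a stream. Let $D_i=\{x\in V:\pi_{t_i}(x)\in\sigma_i\}$. Since $B_i$ is connected, $B_i\subseteq D_i$. Moreover,
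\[p(B_i)\ge\frac{|\{j\in N:x_j\in D_i\}|}{hn}.\]
Suppose that $D_i$ meets $D_j$. If $t_j<t_i$, then $\pi_{t_i}$ is constant on the subtree rooted at $v_j$, which contains $D_j$, and so $D_j\subseteq D_i$. If $t_j=t_i$, then $\sigma_i$ and $\sigma_j$ are intersecting subpaths of one stream.

Now pass to a minimal subfamily of the sets $D_i$ with the same union. Only intersections of the second kind remain. By alternation on each stream, the subfamily splits into two families of pairwise disjoint sets. One of them contains the locations of at least $|S|/2$ agents. Its balls are disjoint and have total probability at least $|S|/(2hn)$, so Lemma~\ref{lem:welfare} applies with $C=2h$. For a path rooted at one end, $h=1$ and $R_1=V$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:welfare} also holds in $\mathbb R^D$ with any norm, using suprema for the $M_i$ and integrals for the non-negative combinations. By alternation, random dictatorship is $2$-covering on the real line, so the bound $2e\gamma$ holds on the continuous interval of \cite{LAW}. The Besicovitch covering theorem \cite{FL} states that any finite family of closed balls in $\mathbb R^D$ has a subfamily that covers all the centres and splits into $2^{O(D)}$ families of disjoint balls. Independent random dictators therefore have ratio $2^{O(D)}$, a constant in the Euclidean and Manhattan planes.
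\end{remark}

\subsection{Bounded Treewidth}

If some dependence on the size of the network is acceptable, bounded treewidth is enough.

\begin{proposition}\label{prop:tw}
On every network of treewidth $t$, for all $n$ and $k$, some projection mechanism has approximation ratio $O(t^2\log^2|V|)$.
\end{proposition}
\begin{proof}
There is a rooted tree on $V$ with $h=O(t\log|V|)$ levels such that each edge of $G$ joins a vertex to one of its ancestors \cite{BGHK}. Use the levels as classes. Each ball $B_i$, $i\in S$, is connected, so it has a vertex $v_i$ that is an ancestor of all its other vertices. This is the only vertex of $B_i$ on its level, so it is the projection of $x_i$ to that level. Some level contains $v_i$ for at least $|S|/h$ agents. Select one of these agents for each distinct $v_i$. The selected balls lie in disjoint subtrees and have total probability at least $|S|/(h^2n)$. Hence $p$ is $h^2$-covering.
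\end{proof}

\section{Fairness of the Mechanisms}

The Nash optimum on the line satisfies Unanimous Fair Share \cite{LAW}, which protects groups of agents at a common location. The core \cite{FGM,EKPS} protects every group. We use the version in which all members of a blocking group must gain strictly.

\begin{definition}
A lottery $P$ is in the \emph{$\alpha$-core} if, for every non-empty $S\subseteq N$ and every lottery $Q$, some $i\in S$ has $\alpha\,u_i(P)\ge\frac{|S|}{n}u_i(Q)$.
\end{definition}

Inequality \eqref{eq:core} is exactly this condition with $\alpha=\gamma C$, so the preceding proofs also give the following.

\begin{corollary}\label{cor:core}
For all utility functions, \textsc{Lanes} returns a lottery in the $2^{O(w^2)}$-core on networks of pathwidth $w$. The mechanisms of Theorem~\ref{thm:tree} return lotteries in the $2\gamma(2w+1)$-core on trees, and in the $2\gamma$-core on paths.
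\end{corollary}

Conversely, the last step of the proof of Lemma~\ref{lem:welfare} shows that every lottery in the $\alpha$-core approximates the Nash welfare within a factor $e\alpha$.

\section{Strategic Aspects}

Our mechanisms ignore the utility functions. A mechanism that asked for them, and received honest answers, could be optimal on every network. We now show that incentives rule out any constant ratio once the pathwidth is unbounded.

Fix an integer $J\ge3$ and put $b=J^{12}$, $\varepsilon=J^{-10}$ and $n=b^J$. Let $T_J$ be the complete $b$-ary tree with its $n$ leaves at level $0$ and its root at level $J$. We call its vertices \emph{nodes}, and write $\ell(v)$ for the level of a node $v$.

\begin{theorem}\label{thm:lower}
Let $G$ be a connected graph with $T_J$ as a minor. There are edge lengths and fixed locations for $n$ agents with the following property. Every one-facility mechanism, with or without payments, in which no agent gains in expectation by misreporting $g_i$ has approximation ratio at least $J/(40e)$.
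\end{theorem}

In the hard instances, each agent should be served at one particular ancestor of her leaf, her lowest \emph{marked} ancestor. A group that ought to share a distant site with others would like to claim a nearer site for itself, since it has little influence on the distant one. We will see that the mechanism therefore finds marked nodes at little more than the rate of chance.

\paragraph{The network.}
Since $T_J$ is a minor of $G$, there are disjoint connected sets $V_v\subseteq V$, one per node, with an edge of $G$ between $V_v$ and $V_z$ for each edge $vz$ of $T_J$. Choose one such edge for each $vz$, and give it length $2^{-t}$ if it joins levels $t-1$ and $t$. Give length $2^{-J}/|V|$ to the edges inside the sets $V_v$, and length $1$ to all other edges. For each leaf, place one agent at a vertex of its set.

Consider an agent whose path from leaf to root is $a_0,\dots,a_J$. Her distance to each vertex of $V_{a_t}$ lies in $[1-2^{-t},\,1-2^{-t}+2^{-J})$, and her distance to every other vertex is at least $1$. These ranges are disjoint and increase with $t$. So for each $\ell\in\{1,\dots,J\}$, some non-increasing function of distance gives her
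\[\text{utility }2\varepsilon^t\text{ on }V_{a_t}\text{ for }t<\ell,\qquad\text{utility }\varepsilon^\ell\text{ on }V_{a_\ell},\qquad\text{utility }0\text{ elsewhere.}\]
We call this \emph{type} $\ell$.

\paragraph{The random profile.}
Mark each node of level $\ell\ge1$ independently with probability $\theta_\ell=1/(J-\ell+1)$, and let $\chi_v$ indicate that $v$ is marked. The root is always marked. Agent $i$ has type $\ell_i$, the level of her lowest marked ancestor. Put
\[s_\ell=\prod_{t=1}^{\ell-1}(1-\theta_t)=\frac{J-\ell+1}{J},\qquad\text{so that}\qquad s_\ell\,\theta_\ell=\frac1J.\]
A node $v$ \emph{sees} a node $z$ if $z$ is a proper ancestor of $v$ and no node strictly between them is marked. Let $n_z$ be the number of leaves that see $z$. For $1\le\ell<\ell(z)$, define
\[Z_{\ell,z}=\sum_{v\,:\ \ell(v)=\ell,\ v\text{ sees }z}(\theta_\ell-\chi_v).\]
Let $\mathcal E$ be the event that $|Z_{\ell,z}|\le J^{8(\ell(z)-\ell)}$ for all such $\ell$ and $z$. The following concentration estimate is proved in the appendix.

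\begin{lemma}\label{lem:conc}
The event $\mathcal E$ fails with probability at most $1/(2nJ^2)$. On $\mathcal E$, every node $z$ of level $\ell\ge1$ satisfies $\frac12s_\ell b^\ell\le n_z\le2s_\ell b^\ell$.
\end{lemma}

Fix a mechanism as in Theorem~\ref{thm:lower}. Let $p_v$ be the probability that it builds in $V_v$. This is a function of the marks, and $\sum_vp_v\le1$. Let $\mu_\ell=\E\sum_{\ell(v)=\ell}p_v$.

\begin{lemma}\label{lem:free}
For every $\ell\in\{1,\dots,J\}$, we have $\E\sum_{\ell(v)=\ell}\chi_vp_v\le\theta_\ell\mu_\ell+3/J^2$.
\end{lemma}
\begin{proof}
The case $\ell=J$ is trivial because $\theta_J=1$. Let $\ell<J$. Fix a node $v$ of level $\ell$ and all marks other than $\chi_v$. Unmarking $v$ changes the types of exactly those agents whose leaves see $v$. For each of them, the utility of any given lottery $p$ rises by the \emph{same} amount $\varepsilon^\ell\Phi_v(p)$, where
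\[\Phi_v(p)=p_v+\sum_{z\,:\ v\text{ sees }z}(2-\chi_z)\,\varepsilon^{\ell(z)-\ell}p_z.\]
The coefficients of $\Phi_v$ do not depend on $\chi_v$.

Change the types of these agents one at a time. Suppose that one change, from utility $u$ to utility $u'$, moves the outcome from $p$ to $p'$. Neither type gains by reporting the other. Adding these two inequalities cancels any payments and leaves
\[u'(p')-u(p')\ge u'(p)-u(p),\]
that is, $\Phi_v(p')\ge\Phi_v(p)$. Chaining the changes shows that $\Phi_v$, evaluated at the mechanism's outcome, is at least as large when $v$ is unmarked as when it is marked. Given the other marks, the expectation of $(\theta_\ell-\chi_v)\Phi_v(p)$ is $\theta_\ell(1-\theta_\ell)$ times this difference. Hence $\E[(\theta_\ell-\chi_v)\Phi_v(p)]\ge0$.

Summing over the nodes of level $\ell$ gives
\[\E\sum_{\ell(v)=\ell}\chi_vp_v\le\theta_\ell\mu_\ell+\E\sum_{\ell(z)>\ell}(2-\chi_z)\,\varepsilon^{\ell(z)-\ell}Z_{\ell,z}\,p_z.\]
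The quantity $\varepsilon^{\ell(z)-\ell}|Z_{\ell,z}|$ is at most $J^{-2}$ on $\mathcal E$, and at most $n$ always. Since $\sum_zp_z\le1$, the last expectation is at most $2/J^2+2n/(2nJ^2)=3/J^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Rescale the utilities by setting $\hat u_i=n\,u_i/(\varepsilon b)^{\ell_i}$. This does not change ratios of Nash welfare. Let $P$ be the mechanism's outcome. For $t<\ell_i$ we have $\varepsilon^t/(\varepsilon b)^{\ell_i}\le b^{-t}J^{-2}$, because $\varepsilon b=J^2$. A node of level $t$ has $b^t$ leaves in its subtree, and a marked node $v$ is the lowest marked ancestor of exactly $n_v$ agents. Therefore
\[\frac1n\sum_i\hat u_i(P)\le\sum_{\ell(v)\ge1}\frac{n_v}{b^{\ell(v)}}\,\chi_vp_v+\frac2{J^2}.\]
Lemmas~\ref{lem:conc} and~\ref{lem:free}, with $s_\ell\theta_\ell=1/J$ and $\sum_\ell\mu_\ell\le1$, now give
\[\E\Big[\mathbf 1_{\mathcal E}\cdot\frac1n\sum_i\hat u_i(P)\Big]\le\sum_{\ell=1}^J2s_\ell\Big(\theta_\ell\mu_\ell+\frac3{J^2}\Big)+\frac2{J^2}\le\frac2J+\frac6J+\frac2{J^2}\le\frac9J.\]
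Since $\Pr[\mathcal E]\ge0.9$, some marking in $\mathcal E$ has $\frac1n\sum_i\hat u_i(P)\le10/J$. Fix this marking. By the AM--GM inequality, the geometric mean of the $\hat u_i(P)$ is at most $10/J$.

Let $Q$ draw a uniformly random agent and build in the set of her lowest marked ancestor. If agent $i$'s lowest marked ancestor is $v$, then $u_i(Q)\ge\varepsilon^{\ell_i}n_v/n$, so $\hat u_i(Q)\ge s_{\ell_i}/2$. The number of agents of type at least $\ell$ is $\sum_{\ell(z)=\ell}n_z\le2s_\ell n$. If we number the agents in non-increasing order of type, it follows that $s_{\ell_j}\ge j/(2n)$, and so $\hat u_j(Q)\ge j/(4n)$. The geometric mean of the $\hat u_j(Q)$ is thus at least $(n!)^{1/n}/(4n)\ge1/(4e)$. Comparing the two bounds gives a ratio of at least $J/(40e)$.
\end{proof}

A location-only mechanism satisfies the hypothesis of Theorem~\ref{thm:lower} automatically. The bound therefore also holds for location-only mechanisms that are not strategy-proof. We can now state the main result.

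\begin{theorem}\label{thm:main}
For a class $\mathcal G$ of finite connected graphs, the following are equivalent. In (b)--(d), one constant $\alpha$ must work for all $G\in\mathcal G$, all edge lengths and all $n$, while the mechanism may depend on these.
\begin{enumerate}
\item[(a)] $\mathcal G$ has bounded pathwidth.
\item[(b)] There is $\alpha$ such that, for every $k$, a location-only, universally strategy-proof mechanism for $k$ facilities has approximation ratio at most $\alpha$.
\item[(c)] There is $\alpha$ such that a strategy-proof mechanism for one facility, possibly with payments, has approximation ratio at most $\alpha$.
\item[(d)] There is $\alpha$ such that a strategy-proof mechanism for one facility always returns a lottery in the $\alpha$-core.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:sp}, Theorem~\ref{thm:upper} and Corollary~\ref{cor:core}, (a) implies (b) and (d). Clearly (b) implies (c). So does (d), since a lottery in the $\alpha$-core is an $e\alpha$-approximation.

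Bienstock, Robertson, Seymour and Thomas \cite{BRST} proved that, for every forest $F$, a graph of pathwidth at least $|V(F)|-1$ has $F$ as a minor. The tree $T_J$ has at most $2J^{12J}$ nodes. By Theorem~\ref{thm:lower}, every connected graph of pathwidth $w$ therefore has edge lengths that force ratio $\Omega(\log w/\log\log w)$. Hence (c) implies (a).
\end{proof}

\begin{corollary}
Over trees of pathwidth at most $w$, the optimal worst-case ratio of strategy-proof mechanisms for one facility is $\Theta(w)$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:tree} gives the upper bound. For the lower bound, number the leaves of $T_J$ from left to right and give each node the interval spanned by the leaves in its subtree. This shows that $T_J$ has pathwidth at most $J$. For $w\ge3$, apply Theorem~\ref{thm:lower} to $G=T_w$.
\end{proof}

Since $T_J$ has at most $2J^{12J}$ nodes, the same trees give the last lower bound in Table~\ref{tab}.

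\section{Discussion and Future Work}

We have determined the graph classes on which the ex-ante Nash welfare has a strategy-proof constant-factor approximation, when edge lengths are arbitrary and utilities are private functions of distance. Whenever such an approximation exists, it can be obtained without payments and without asking about utilities. The dividing line differs from the one in the classical theory of strategy-proof location, where trees are well behaved and cycles force forms of dictatorship \cite{SV,PRS}. Here cycles admit a constant ratio and the class of all trees does not.

Several questions remain. The worst-case ratio over networks of pathwidth $w$ lies between $\Omega(w)$ and $2^{O(w^2)}$, and we do not know whether it is polynomial. Our lower bound restricts facilities to vertices, and uses unequal edge lengths and utility functions that differ between agents. The threshold may change for unit lengths, for facilities placed along edges, or for a single public utility function. Projection mechanisms need not be unanimous or Pareto optimal, and it would be useful to know what these axioms cost. Finally, we do not know whether the polylogarithmic bound of Proposition~\ref{prop:tw} extends to planar networks with private utility functions.

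\appendix
\section{Proof of Lemma~\ref{lem:conc}}

\noindent\textbf{Lemma~\ref{lem:conc}.} The event $\mathcal E$ fails with probability at most $1/(2nJ^2)$. On $\mathcal E$, every node $z$ of level $\ell\ge1$ satisfies $\frac12s_\ell b^\ell\le n_z\le2s_\ell b^\ell$.

\begin{proof}
Fix $\ell$ and $z$, and put $\Delta=\ell(z)-\ell\ge1$. Condition on the marks above level $\ell$. These determine which nodes of level $\ell$ see $z$. Then $Z_{\ell,z}$ is a sum of at most $J^{12\Delta}$ independent variables, each with mean zero and range of length one. Hoeffding's inequality gives
\[\Pr\big[|Z_{\ell,z}|>J^{8\Delta}\big]\le2\exp\big(-2J^{16\Delta}/J^{12\Delta}\big)\le2e^{-2J^4}.\]
There are at most $Jn$ pairs $(\ell,z)$, so $\mathcal E$ fails with probability at most $2Jn\,e^{-2J^4}$. This is at most $1/(2nJ^2)$, because $\ln(4J^3n^2)=\ln4+(24J+3)\ln J\le2J^4$ for $J\ge3$.

Now assume $\mathcal E$. A node $z$ of level $1$ has $n_z=b=s_1b$. Let $z$ have level $\ell+1$, where $1\le\ell\le J-1$. All its children see it, so it has $(1-\theta_\ell)b+Z_{\ell,z}$ unmarked children. Since $|Z_{\ell,z}|\le bJ^{-4}$ and $\theta_\ell\le\frac12$, this number is within a factor $1\pm2J^{-4}$ of $(1-\theta_\ell)b$. Also, $n_z$ is the sum of $n_v$ over the unmarked children $v$ of $z$. By induction on the level, every node $z$ of level $\ell\geq1$ satisfies
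\[\tfrac12\le(1-2J^{-4})^{\ell-1}\le\frac{n_z}{s_\ell b^\ell}\le(1+2J^{-4})^{\ell-1}\le2.\qedhere\]
\end{proof}

\end{document}
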